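# Joint Dimensionality Reduction for Two Weakly Dependent Feature Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

When a response depends on two feature vectors through two $r$-dimensional linear embeddings, a singular value decomposition (SVD) recovers the embeddings without knowledge of the link function. Li and Bresler proved this for independent Gaussian feature vectors, and observed in experiments that weak dependence does little harm. This paper determines how much harm it can do. We keep both vectors exactly Gaussian and allow maximal correlation $\rho$ between them. For $r\ge3$ and $\beta$-Hölder links, the best error achievable with unlimited data is $\rho^{2\beta/r}$, up to a factor $\sqrt{\log(1/\rho)}$. For $\beta<r/2$, the unmodified SVD is minimax optimal at every sample size, up to the same factor. For the sign of the bilinear form, the error floor is $\Theta(\rho^{2/r})$ even if the link is known. When the joint density is within a factor of two of the product density, the floor becomes computational. Under a standard lattice assumption, it can be removed in polynomial time if and only if $\beta\ge1$.

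## 1 Introduction

Supervised dimensionality reduction looks for a few linear combinations of the features that determine the response. Li and Bresler [1] studied it for two feature vectors $a\in\mathbb R^{n_1}$ and $b\in\mathbb R^{n_2}$, each with its own embedding. Their estimator takes the $r$ leading singular vectors of
$$\widehat X_{\rm lin}=\frac1m\sum_{i=1}^m a_iy_ib_i^T .$$
For light-tailed responses its error is $\sqrt{n/m}$ up to logarithms, where $n=n_1+n_2$. The link affects only the constant.

This guarantee assumes that $a$ and $b$ are independent, which two descriptions of the same object rarely are. Both [1, Section 5] and its sequel [2] report experiments in which weak dependence has little effect, but neither gives a bound. We measure dependence by the maximal correlation $\rho$ [3]. For jointly Gaussian vectors this is the largest canonical correlation. One might expect an extra error of order $\rho$. In fact, for every fixed $r\ge3$ the following holds.

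1. For $\beta$-Hölder links with $\beta<r/2$, the SVD has error $O(\sqrt{n/m}+\rho^{2\beta/r})$ (*Section 2*).
2. No estimator improves on this by more than a factor $\sqrt{\log(1/\rho)}$. The exponent $2\beta/r$ describes the error floor for every $\beta>0$. For the single known link $\operatorname{sign}(a^TUV^Tb)$, the floor is $\Theta(\rho^{2/r})$ (*Section 3*).
3. If the joint density is comparable to the product density, then exhaustive search has no floor. For Lipschitz links, a polynomial-time algorithm has none either. For $\beta<1$ and polynomially small $\rho$, an efficient algorithm that beats the floor of the SVD by more than a logarithmic factor would solve continuous learning with errors (*Section 4*).

We know of no earlier bound on the embedding error in terms of the dependence between the two vectors. Sharp results for general links, such as [4], assume jointly Gaussian features. The method of Yuan et al. [5] allows other distributions, but uses their density. Local methods such as MAVE [6] and structure adaptation [7] allow an unknown design, but need smooth links. Our third result shows that an efficient method cannot tolerate both a rough link and an unknown design. Song et al. [8] proved cryptographic hardness for periodic links with Gaussian features. Those links have essentially no low-order correlation with the features, whereas ours satisfy the nondegeneracy condition of [1] and are easy under independence.

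Several ideas in the proofs come from earlier work. Bounding the singular values of a kernel by piecewise polynomial approximation is due to Birman and Solomyak [9]. Shah and Peters [10] hide one variable in the fine structure of another. Robins and Ritov [11] create bias by aligning oscillations of a design and a regression function. Rejection sampling from lattice problems is used in [12, 13]. Our algorithm combines iterative refinement as in [7] with cellwise polynomial statistics as in [14].

### 1.1 Linear Estimator under Weak Dependence

Let $\gamma$ denote the standard Gaussian measure in any dimension. Let $\mathcal C(\rho)$ be the set of laws of $(a,b)$ with $a\sim N(0,I_{n_1})$, $b\sim N(0,I_{n_2})$ and
$$|\mathbb E[g(a)h(b)]-\mathbb E[g(a)]\,\mathbb E[h(b)]|\le\rho\,\|g\|_{L^2(\gamma)}\|h\|_{L^2(\gamma)}\quad\text{for all }g,h. \tag{1}$$
These are the couplings with maximal correlation at most $\rho$. We write $\mathbb E_0$ for expectation under the independent coupling.

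Let $U\in\mathbb R^{n_1\times r}$ and $V\in\mathbb R^{n_2\times r}$ have orthonormal columns, and put $s=U^Ta$, $t=V^Tb$. Suppose $\mathbb E[y|a,b]=f(s,t)$. Under independence, $\widehat X_{\rm lin}$ has mean $X=UQV^T$, where $Q=\mathbb E_0[s f(s,t)t^T]$. Under dependence, its bias in spectral norm is
$$\operatorname{bias}(f)=\big\|\mathbb E[af(s,t)b^T]-\mathbb E_0[af(s,t)b^T]\big\| .$$

Two simple cases are consistent with the experiments. For the bilinear link $f=\sum_js_jt_j$, applying (1) to each term gives $\operatorname{bias}(f)\le3r\rho$. For a Mercer kernel $f=\sum_j\phi_j(s)\phi_j(t)$ with $f(s,s)\le1$, inequality (1) and Cauchy–Schwarz give $\operatorname{bias}(f)\le\rho$. The two main test links of [1] are of these two types. Other links can behave much worse.

### 1.2 Learning with Two Dependent Feature Vectors

Throughout, $r\ge3$ is fixed, $n_1\ge n_2\ge2r$, $0<\rho\le1/2$ and $|y|\le1$. All lower bounds use $y\in\{\pm1\}$, so their examples satisfy the Markov chain and light-tail conditions of [1].

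Let $k=\lceil\beta\rceil-1$. The norm $\|f\|_{C^\beta}$ bounds the derivatives of $f$ of order at most $k$, and the $(\beta-k)$-Hölder constants of those of order $k$. Thus $\beta=1$ means Lipschitz. Define
$$\mathcal F_\beta=\{f:\ |f|\le1,\ \|f\|_{C^\beta}\le L,\ \sigma_r(Q)\ge\eta\}.$$
This class is empty if $\eta$ is too large, so we assume that $0<\eta\le\eta_0(r,\beta,L)$, with $\eta_0$ given in Section 6.2. Constants $c,C>0$ depend only on $r,\beta,L,\eta$.

The distance between two subspaces is $\|UU^T-U'U'^T\|_{\rm F}/\sqrt2$, which equals the subspace estimation error of [1]. We denote by $\operatorname{err}$ the larger of the errors for $U$ and $V$.

## 2 Error of the SVD Estimator

Define
$$\Delta_\beta(\rho)=\begin{cases}\rho^{2\beta/r},&\beta<r/2,\\ \rho\log(1/\rho),&\beta=r/2,\\ \rho,&\beta>r/2.\end{cases}$$

**Theorem 1.** *For every $f\in\mathcal F_\beta$ and every law in $\mathcal C(\rho)$, we have $\operatorname{bias}(f)\le C\Delta_\beta(\rho)$, and the SVD estimator satisfies*
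$$\mathbb E[\operatorname{err}]\le C\big(\sqrt{n/m}+\Delta_\beta(\rho)\big).$$
*For $f(s,t)=\operatorname{sign}(s^Tt)$, both bounds hold with $\rho^{2/r}$ in place of $\Delta_\beta(\rho)$.*

The second term does not depend on the ambient dimension, but it deteriorates quickly with the rank. The next section shows that this is unavoidable.

## 3 Optimal Error

Our main example is a weakly dependent pair for which two different embeddings explain the data equally well.

**Theorem 2.** *For every $\beta>0$ there are a law in $\mathcal C(\rho)$, links $f,f'\in\mathcal F_\beta$ and embeddings $U,U',V$ such that*
$$f(U^Ta,V^Tb)=f'(U'^Ta,V^Tb)\quad\text{almost surely},$$
*while $U$ and $U'$ are at distance at least $c\rho^{2\beta/r}/\sqrt{\log(1/\rho)}$.*

Exhaustive search attains the same exponent for every $\beta$. Let $\mathcal C^+(\rho)$ consist of the laws in $\mathcal C(\rho)$ whose density with respect to $\gamma\otimes\gamma$ lies in $[1/2,2]$.

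**Theorem 3.** *Let $\beta>0$, $0<\epsilon\le1/2$ and $m\ge n\epsilon^{-C}$. There is a least squares estimator such that, for all $f\in\mathcal F_\beta$, $\mathbb E[\operatorname{err}]\le C\rho^{2\beta/r}+\epsilon$ on $\mathcal C(\rho)$ and $\mathbb E[\operatorname{err}]\le\epsilon$ on $\mathcal C^+(\rho)$.*

Let $R_m$ be the minimax value of $\mathbb E[\operatorname{err}]$ over $\mathcal F_\beta$ and $\mathcal C(\rho)$ with $m$ samples.

**Corollary 1.** *For every $\beta>0$,*
$$\frac{c\,\rho^{2\beta/r}}{\sqrt{\log(1/\rho)}}\le\lim_{m\to\infty}R_m\le C\rho^{2\beta/r}.$$
*If $\beta<r/2$, then for every $m$,*
$$c\min\Big\{1,\ \sqrt{\frac nm}+\frac{\rho^{2\beta/r}}{\sqrt{\log(1/\rho)}}\Big\}\le R_m\le C\Big(\sqrt{\frac nm}+\rho^{2\beta/r}\Big),$$
*and the SVD achieves the upper bound. If $\beta>r/2$, the worst-case limiting error of the SVD is $\Theta(\rho)$, which is suboptimal.*

One of the links in Theorem 2 oscillates at a scale chosen according to $\rho$. The floor also occurs for a fixed link, the indicator-type link of [1] with a bilinear argument.

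**Theorem 4.** *There are a law in $\mathcal C(\rho)$ with a density, and embeddings $U,U',V$ with $U,U'$ at distance at least $c\rho^{2/r}$, such that*
$$\operatorname{sign}(a^TUV^Tb)=\operatorname{sign}(a^TU'V^Tb)\quad\text{almost surely}.$$

Theorems 1 and 4 give the following.

**Corollary 2.** *Let $y=\operatorname{sign}(a^TUV^Tb)$ and $m\ge n\rho^{-4/r}$. The minimax error over $\mathcal C(\rho)$ is $\Theta(\rho^{2/r})$, and the SVD attains it. The lower bound holds even for estimators that know the link and the law of $(a,b)$.*

## 4 Efficient Estimation with a Bounded Density

The examples above remove the region where two models disagree. This is impossible in $\mathcal C^+(\rho)$, where Theorem 3 gives arbitrarily small error. Whether this can be done efficiently depends on the link.

**Theorem 5.** *Let $\beta\ge1$ and $0<\epsilon\le1/2$. There is an algorithm that uses $(n/\epsilon)^C$ samples and time, and has $\mathbb E[\operatorname{err}]\le\epsilon$ for all $f\in\mathcal F_\beta$ and all laws in $\mathcal C^+(\rho)$.*

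For the converse we use continuous learning with errors (CLWE), working with real arithmetic.

**Assumption (CLWE).** Let $u$ be a uniform unit vector in $\mathbb R^d$. Consider i.i.d. samples $(x,\theta)$ with
$$x\sim N(0,I_d),\qquad \theta=d\,u^Tx+e \bmod 2\pi,\qquad e\sim N(0,d^{-2K}).$$
For every fixed $K>0$, no polynomial-time algorithm distinguishes them with constant advantage from samples in which $\theta$ is uniform and independent of $x$.

Bruna et al. [12] proved that such an algorithm would give a polynomial-time quantum algorithm that approximates worst-case lattice problems within polynomial factors. Gupte et al. [15] gave a reduction from standard learning with errors.

**Theorem 6.** *Assume CLWE. Fix $0<\beta<1$ and $\kappa>0$, and let $\rho=n^{-\kappa}$. No algorithm using polynomially many samples and polynomial time achieves*
$$\operatorname{err}=o\big(\rho^{2\beta/r}/\sqrt{\log n}\big)$$
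*with probability at least $2/3$, uniformly over $\mathcal F_\beta$ and $\mathcal C^+(\rho)$.*

The classes $\mathcal C^+(\rho)$ increase with $\rho$. Hence Theorem 5, and Theorem 6 with $\kappa=1$ and target error $1/n$, give a dichotomy.

**Corollary 3.** *Assume CLWE and fix $\rho$. Error $\epsilon$ can be achieved over $\mathcal F_\beta$ and $\mathcal C^+(\rho)$ in time polynomial in $n$ and $1/\epsilon$ if and only if $\beta\ge1$.*

## 5 Discussions

### 5.1 Consequences for the Independent Model

The embeddings in Theorems 2 and 4 have at most $2r$ nonzero rows, and the responses are bounded. Therefore neither variable selection nor the light-tail condition of [1] removes the floor. For Lipschitz links and $m\ge n$, the rate $\sqrt{n/m}$ survives exactly when $\rho\lesssim(n/m)^{r/4}$, up to logarithms.

Efficient testing for independence does not protect against the examples of Theorem 6. The proof shows that their samples are computationally indistinguishable from samples of the exact model of [1], with a smooth link and a wrong embedding.

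### 5.2 Remaining Cases

We have not determined whether the factor $\sqrt{\log(1/\rho)}$ in Corollary 1 is needed, the finite-sample minimax rate for $\beta\ge r/2$, or the floor for $r\le2$. The exponent in Theorem 5 depends on $L/\eta$. All lower bounds concern the worst case over couplings, and the examples are not jointly Gaussian.

## References

[1] Y. Li and Y. Bresler, "Joint dimensionality reduction for two feature vectors," arXiv:1602.04398, 2016.

[2] Y. Li, B. Wen, H. Cheng, and Y. Bresler, "Joint dimensionality reduction for separable embedding estimation," arXiv:2101.05500, 2021.

[3] A. Rényi, "On measures of dependence," *Acta Math. Acad. Sci. Hungar.*, 1959.

[4] A. Damian, J. D. Lee, and J. Bruna, "The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models," arXiv:2506.05500, 2025.

[5] G. Yuan, M. Xu, S. Kpotufe, and D. Hsu, "Efficient estimation of the central mean subspace via smoothed gradient outer products," arXiv:2312.15469, 2023.

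[6] Y. Xia, H. Tong, W. K. Li, and L.-X. Zhu, "An adaptive estimation of dimension reduction space," *J. R. Stat. Soc. B*, 2002.

[7] M. Hristache, A. Juditsky, J. Polzehl, and V. Spokoiny, "Structure adaptive approach for dimension reduction," *Ann. Statist.*, 2001.

[8] M. J. Song, I. Zadik, and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," *NeurIPS*, 2021.

[9] M. Sh. Birman and M. Z. Solomyak, "Estimates of singular numbers of integral operators," *Russian Math. Surveys*, 1977.

[10] R. D. Shah and J. Peters, "The hardness of conditional independence testing and the generalised covariance measure," *Ann. Statist.*, 2020.

[11] J. M. Robins and Y. Ritov, "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Stat. Med.*, 1997.

[12] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," *STOC*, 2021.

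[13] I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren, "Cryptographic hardness of learning halfspaces with Massart noise," *NeurIPS*, 2022.

[14] I. Diakonikolas, G. Iakovidis, D. M. Kane, and N. Zarifis, "Robust learning of multi-index models via iterative subspace approximation," arXiv:2502.09525, 2025.

[15] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures," *FOCS*, 2022.

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975.

## 6 Proofs

### 6.1 Proof of Theorem 1

Let $\widehat X_r$ be the best rank-$r$ approximation of an arbitrary matrix $\widehat X$. By [1, Lemma 4], its singular vectors satisfy $\operatorname{err}\le\|\widehat X_r-X\|_{\rm F}/\sigma_r(Q)$. The matrix $\widehat X_r-X$ has rank at most $2r$ and spectral norm at most $2\|\widehat X-X\|$. Hence
$$\operatorname{err}\le C\|\widehat X-X\|. \tag{2}$$

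Let $\mu(ds)=(1+|s|^2)\gamma(ds)$ on $\mathbb R^r$. For a kernel $F$ of finite rank, let $\|F\|_*$ be the infimum of $\sum_j\|\phi_j\|_{L^2(\mu)}\|\psi_j\|_{L^2(\mu)}$ over finite representations $F(s,t)=\sum_j\phi_j(s)\psi_j(t)$. For the piecewise polynomial kernels below, the singular value decomposition gives
$$\|F\|_*\le\sqrt{\operatorname{rank}F}\;\|F\|_{L^2(\mu\otimes\mu)}. \tag{3}$$

**Lemma 1.** *If $F,G$ have finite rank and $|f-F|\le G$ everywhere, then*
$$\operatorname{bias}(f)\le2\|G\|_{L^1(\mu\otimes\mu)}+\rho\,(\|F\|_*+\|G\|_*).$$

*Proof.* Fix unit vectors $p,q$. We have $\mathbb E[(p^Ta)^2|s]\le1+|s|^2$, and likewise for $b$. Applying (1) term by term gives
$$|(\mathbb E-\mathbb E_0)[(p^Ta)(q^Tb)F]|\le\rho\|F\|_*,\qquad |(\mathbb E-\mathbb E_0)[\,|p^Ta||q^Tb|\,G]|\le\rho\|G\|_* .$$
The contribution of $f-F$ to the bias in direction $(p,q)$ is at most $(\mathbb E+\mathbb E_0)[\,|p^Ta||q^Tb|\,G]$. Finally, $\mathbb E_0[\,|p^Ta||q^Tb|\,G]\le\|G\|_{L^1(\mu\otimes\mu)}$. ∎

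*Proof of Theorem 1.* Tile $\mathbb R^{2r}$ by half-open unit cubes $R$. Let $M_R$ be the supremum on $R$ of the Lebesgue density of $\mu\otimes\mu$. Then $\sum_R\sqrt{M_R}<\infty$.

Fix $R$. On each dyadic subcube of side $2^{-j}$, let $F_j$ be the Taylor polynomial of $f$ of degree $k$ at the center. Put $F_j=0$ outside $R$, and $F_{-1}=0$. Then $|f\mathbf 1_R-F_j|\le G_j:=C2^{-j\beta}\mathbf 1_R$. The kernel $F_j-F_{j-1}$ has rank at most $C2^{jr}$, so (3) gives
$$\|F_j-F_{j-1}\|_*\le C\sqrt{M_R}\,2^{j(r/2-\beta)} .$$
Apply Lemma 1 to $f\mathbf 1_R$, $F_J$ and $G_J$, and sum over $R$:
$$\operatorname{bias}(f)\le C2^{-J\beta}+C\rho\sum_{j=0}^J2^{j(r/2-\beta)}. \tag{4}$$
Taking $2^J\asymp\rho^{-2/r}$ gives $C\Delta_\beta(\rho)$.

For the sign link, rotational symmetry gives $Q=r^{-1}\mathbb E_0|s^Tt|\,I_r$. Write $\hat s=s/|s|$ and $\hat t=t/|t|$. Partition the sphere $S^{r-1}$ into at most $C2^{j(r-1)}$ cells of diameter at most $2^{-j}$. On each product of two cells, let $F_j$ be the value of $f$ at one point. Let $G_j=2$ on the products where $f$ is not constant, and $G_j=0$ elsewhere.

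The support of $G_j$ lies in $\{|\hat s^T\hat t|\le2^{1-j}\}$, which has $\mu\otimes\mu$-measure at most $C2^{-j}$. Also $|F_j-F_{j-1}|\le G_j+G_{j-1}$ for $j\ge1$. By (3), both $\|G_j\|_*$ and $\|F_j-F_{j-1}\|_*$ are at most $C2^{j(r/2-1)}$. Thus (4) holds with $\beta=1$.

It remains to bound the sampling error. Under any coupling, $|y(p^Ta)(q^Tb)|\le\frac12[(p^Ta)^2+(q^Tb)^2]$ is subexponential with bounded norm. Bernstein's inequality and a union bound over $1/4$-nets of the two unit spheres give
$$\mathbb E\|\widehat X_{\rm lin}-\mathbb E\widehat X_{\rm lin}\|\le C(\sqrt{n/m}+n/m).$$
Since $\operatorname{err}\le\sqrt r$, we may assume $m\ge n$. Now use (2). ∎

### 6.2 Proof of Theorem 2

We first fix a smooth link for use in all the Hölder lower bounds. Let $H=\{t\in\mathbb R^r:|t_1|\ge2\}$, so that $\gamma(H)<1/8$. Take an explicit smooth even function $\chi:\mathbb R^r\to[0,1]$, not identically zero, with compact support in $H$. Put
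$$f_0(s,t)=c_0\,s^Tt\,\chi(s)\chi(t),$$
with $c_0>0$ so small that $|f_0|\le1/2$ and $\|f_0\|_{C^\beta}\le L/2$.

Its matrix $Q$ is $c_0M^2$, where $M=\mathbb E[ss^T\chi(s)]$ is positive definite. Set $\eta_0=\sigma_r(c_0M^2)/2$. Then there is $c_1>0$ such that
$$\|f-f_0\|_{C^\beta}\le c_1\quad\text{implies}\quad f\in\mathcal F_\beta. \tag{5}$$

The idea is to make one further coordinate $z$ of $a$ computable from the pair $(s,t)$, although $a$ and $b$ remain nearly independent. A link can then imitate a rotation of $U$ toward that coordinate.

*The links.* Write $a=(s,z,\dots)$ and $b=(t,\dots)$, with $s,t\in\mathbb R^r$ and $z\in\mathbb R$. The omitted coordinates will be independent Gaussians, which do not affect (1). Let $U$ and $V$ select $s$ and $t$. Obtain $U'$ from $U$ by replacing its first column with $e_1\cos\delta+e_{r+1}\sin\delta$. The distance between $U$ and $U'$ is $\sin\delta$.

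Let $S,T\in(0,1)^r$ be the images of $s,t$ under the coordinatewise normal distribution function. For $\lambda,\tau\ge1$, define
$$\Phi(s,t)=2\pi\lambda(S^TT+S_2+T_2),\qquad Z(s,t)=\tau\cos\Phi(s,t),$$
$$f(s,t)=f_0\big((s_1\cos\delta+Z(s,t)\sin\delta,\ s_2,\dots,s_r),\ t\big),\qquad f'=f_0 .$$
Then
$$f(U^Ta,V^Tb)=f'(U'^Ta,V^Tb)\quad\text{whenever }t\notin H\text{ or }z=Z(s,t). \tag{6}$$

Suppose $\delta\tau\le1$, and let $D=s_1(\cos\delta-1)+Z\sin\delta$. The function
$$f-f_0=D\int_0^1\partial_{s_1}f_0(s+\theta De_1,t)\,d\theta$$
is supported in a fixed compact set. There, the derivatives of $D$ of order $j\ge0$ are at most $C_j\delta\tau\lambda^j$. By the chain rule, the same bound holds for $f-f_0$. Interpolating between orders $k$ and $k+1$ gives $\|f-f_0\|_{C^\beta}\le C\delta\tau\lambda^\beta$. By (5), the choice $\delta=c\lambda^{-\beta}/\tau$ ensures $f\in\mathcal F_\beta$.

*The coupling.* The phase $\Phi$ is affine in each of $S_2$ and $T_2$, with slope at least $2\pi$. Therefore:

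> (∗) If one of $S_2,T_2$ is uniform and all other coordinates are fixed, then $\Phi \bmod 2\pi$ has density between $1/2$ and $2$ with respect to the uniform law on the circle.

Let $\gamma_\tau$ be $N(0,1)$ conditioned on $[-\tau,\tau]$, so that $\gamma_\tau\le2\gamma$. Let $\omega$ be the even density, with respect to the uniform law on the circle, under which $\tau\cos\phi$ has law $\gamma_\tau$. It is bounded. By (∗), $N(t):=\int\omega(\Phi(s,t))\gamma(ds)\ge1/2$.

Draw $t\sim\gamma$. If $t\in H$, draw $s$ from $\omega(\Phi(s,t))\gamma(ds)/N(t)$ and set $z=Z(s,t)$. Let $\nu$ be the resulting measure of $(s,z)$, which has mass $\gamma(H)$. For $g\ge0$, integrate first over $T_2$ and use (∗):
$$\int g\,d\nu\le2\iint_{t\in H}g(s,\tau\cos\Phi)\,\omega(\Phi)\,\gamma(dt)\gamma(ds)\le4\gamma(H)\int g\,d(\gamma\otimes\gamma_\tau)\le\int g\,d\gamma .$$
Thus $\nu\le\gamma$. If $t\notin H$, draw $(s,z)$ from $(\gamma-\nu)/(1-\gamma(H))$. Both marginals are now exactly Gaussian, and the condition in (6) holds almost surely.

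*The maximal correlation.* Let $g(s,z)$ have mean zero and norm one. It suffices to show that $\|\mathbb E[g|t]\|_2\le\rho$. Expand
$$g(s,\tau\cos\phi)\,\omega(\phi)=\sum_{\ell\in\mathbb Z}g_\ell(s)e^{i\ell\phi}.$$
Since $|g_\ell(s)|\le\int|g(s,z)|\gamma_\tau(dz)$, we have $\|g_\ell\|_2\le\sqrt2$. By (∗), the series converges in $L^2(\gamma\otimes\gamma)$ after substituting $\phi=\Phi(s,t)$. For $t\in H$ it gives
$$N(t)\,\mathbb E[g|t]=\sum_\ell\int g_\ell(s)e^{i\ell\Phi(s,t)}\gamma(ds).$$

The term $\ell=0$ is the Gaussian mean of $g$ conditioned on $|z|\le\tau$. As $g$ has mean zero, its modulus is at most $2\gamma(|z|>\tau)^{1/2}\le2e^{-\tau^2/4}$.

For $\ell\ne0$, regard $g_\ell$ as a function of $S\in(0,1)^r$. Up to a unimodular factor, the integral is its Fourier transform at $-\ell\lambda(T+e_2)$. By Plancherel's theorem, its $L^2(dT)$ norm is at most $\sqrt2\,(|\ell|\lambda)^{-r/2}$. These bounds are summable because $r\ge3$. Hence
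$$\|\mathbb E[g|t]\mathbf 1_H\|_2\le C(e^{-\tau^2/4}+\lambda^{-r/2}).$$
The function $\mathbb E[g|t]$ has mean zero and is constant outside $H$, so that constant obeys the same bound. Take $\lambda=C\rho^{-2/r}$ and $\tau=C\sqrt{\log(1/\rho)}$ with $C$ large. Then (1) holds, and $\sin\delta\ge c\rho^{2\beta/r}/\sqrt{\log(1/\rho)}$. ∎

### 6.3 Proof of Theorem 3

We need a converse to Theorem 2.

**Lemma 2.** *Let $F=f(U^Ta,V^Tb)$ and $F'=f'(U'^Ta,V'^Tb)$, where $f,f'\in\mathcal F_\beta$. Let $\delta$ be the larger of the two distances between their embeddings. For $P\in\mathcal C(\rho)$,*
$$\delta\le C\big(\rho^{2\beta/r}+\|F-F'\|_{L^2(P)}\big).$$

*Proof.* Put $D=F-F'$ and $e=\|D\|_{L^2(P)}$. Cauchy–Schwarz gives $\|\mathbb E[aDb^T]\|\le\sqrt3\,e$. By Theorem 1 and (2), $\delta\le C(\Delta_\beta(\rho)+e)$. This proves the lemma for $\beta<r/2$. Otherwise $\beta>1$. We may assume that $\rho$ and $e$, and hence $\delta$, are smaller than a suitable constant.

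Write $U'^Ta=As+Bz$ and $V'^Tb=A't+B'z'$. Here $(s,z)$ and $(t,z')$ are $2r$ orthonormal coordinates of $a$ and of $b$, and $\|B\|_{\rm F},\|B'\|_{\rm F}\le\delta$. By symmetry, assume $\|B\|_{\rm F}=\delta$.

We have $\nabla_zD=-B^T\nabla_1f'$, where $\nabla_1$ is the gradient in the first argument. Gaussian integration by parts gives $\mathbb E_0[\nabla_zD\,(V'^Tb)^T]=-B^TQ'$. By Bessel's inequality, $\mathbb E_0|\nabla_zD|^2\ge\eta^2\delta^2$. Also $|\nabla_zD|\le C\delta$. Therefore $|\nabla_zD|\ge c\delta$ on a subset of Gaussian measure at least $c$ of a fixed cube in $\mathbb R^{4r}$.

Cut this cube into cells of side $h$ in the coordinates $(s,t)$, leaving $(z,z')$ uncut. There are $K^2$ cells, with $K\asymp h^{-r}$. At least $cK^2$ of them contain a point where $|\nabla_zD|\ge c\delta$. Call these cells active.

On each cell, Taylor expansion of $f$ and $f'$ gives a polynomial $p$ of degree at most $k$ with
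$$|D-p|\le C(h+\delta)^\beta,\qquad|\nabla_z(D-p)|\le C\delta(h+\delta)^{\beta-1}.$$
For small $h$ and $\delta$, we thus have $\sup|\nabla_zp|\ge c\delta$ on an active cell. Rescale the cell to the unit cube. Equivalence of norms on polynomials of degree at most $k$ gives $\sup|p|\ge c\delta$ and $\sup|\nabla p|\le C\sup|p|$. Split every cell into $M^{4r}$ equal boxes, with $M$ a large constant. Then each active cell contains a box on which $|p|\ge c\delta$.

Each box is a product $I\times J$ of a set of values of $(s,z)$ and a set of values of $(t,z')$, with $\gamma(I)\asymp\gamma(J)\asymp1/K$. By (1), the matrix with entries
$$\frac{P(I\times J)-\gamma(I)\gamma(J)}{\sqrt{\gamma(I)\gamma(J)}}$$
has spectral norm at most $\rho$. It has $O(K)$ rows, so its squared Frobenius norm is at most $CK\rho^2$. Consequently at most $CK^3\rho^2$ boxes have $P(I\times J)<\frac12\gamma(I)\gamma(J)$.

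Choose $h$ of order $\rho^{2/r}$, with a constant so large that this count is less than half the number of active cells. Then $|D|\ge c\delta-C(h+\delta)^\beta$ with $P$-probability at least $c$. Hence $\delta\le C(e+h^\beta+\delta^\beta)$. The last term can be absorbed, since $\beta>1$ and $\delta$ is small. ∎

*Proof of Theorem 3.* Discretize $U,V$ to accuracy $\epsilon^{1/\min(\beta,1)}$. Take an $\epsilon$-net of $\mathcal F_\beta$, with elements in $\mathcal F_\beta$, for the supremum norm on the ball of radius $1/\epsilon$. This gives a finite family of models with log-cardinality at most $n\epsilon^{-C}$. Under every $P$ with Gaussian marginals, one member is within $C\epsilon$ of the true regression function $F$ in $L^2(P)$.

Let $F'$ minimize the empirical squared loss over this family, and output its embeddings. By Hoeffding's inequality and a union bound, $\|F'-F\|_{L^2(P)}\le C\epsilon$ with probability at least $1-\epsilon$ when $m\ge n\epsilon^{-C}$, for a larger $C$.

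Lemma 2 now gives the first claim. For the second, we have $\|X'-X\|\le\|F'-F\|_{L^2(\gamma)}\le\sqrt2\|F'-F\|_{L^2(P)}$, and (2) applies. Rescaling $\epsilon$ completes the proof. ∎

### 6.4 Proof of Corollary 1

The upper bounds are Theorems 1 and 3. With $y\in\{\pm1\}$, the two models of Theorem 2 generate the same data distribution. By the triangle inequality, every estimator has expected error at least half their distance on one of them.

For the term $\sqrt{n/m}$, use independent features and the link $f_0$. Let the first column of $U$ be $e_1\cos\delta+u\sin\delta$, and the others $e_2,\dots,e_r$. Here $u$ ranges over a $1/2$-separated set of at least $2^{n_1-r-1}$ unit vectors orthogonal to $e_1,\dots,e_r$. For $\delta\le1/2$, these embeddings are $c\delta$-separated. Since $f_0$ is Lipschitz and $|f_0|\le1/2$, the pairwise Kullback–Leibler divergences are at most $Cm\delta^2$. Fano's inequality with $\delta=c\min\{1,\sqrt{n/m}\}$ gives the bound.

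For the last claim, use the link $f_0$, the embeddings $U,V$ of Section 6.2, and the density
$$1+\rho\operatorname{sign}(s_1z)\,(\mathbf 1_H(t)-\gamma(H)).$$
This law is in $\mathcal C(\rho)$. Direct computation gives $\mathbb E[ayb^T]=(UQ+\rho\,e_{r+1}v^T)V^T$, where $v$ is a fixed positive multiple of $\mathbb E[ss^T\chi(s)]\,\mathbb E[\operatorname{sign}(s_1)\chi(s)s]\ne0$. The column space of this matrix is at distance at least $c\rho$ from $U$. ∎

### 6.5 Proof of Theorem 4

We remove the thin band on which two classifiers disagree, and compensate nearby so that several moments are unchanged.

Let $\sigma$ be the law of one coordinate of a uniform point on $S^{r-1}$. Its density is bounded, and is bounded below on $[-1/2,1/2]$. Let $P_\ell$ be its orthogonal (Gegenbauer) polynomials, normalized by $P_\ell(1)=1$. Then $|P_\ell|\le1$. The standard interior estimate and derivative formula [16, Sections 4.7 and 7.33] give
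$$|P_\ell^{(j)}(x)|\le C_j\,\ell^{\,j+1-r/2}\qquad(|x|\le1/2,\ \ell\ge1). \tag{7}$$

**Lemma 3.** *There are $h_0>0$ and functions $k_h\ge-1$ on $[-1,1]$, for $0<h<1$, such that $k_h=-1$ on $[-h,h]$ and $\int k_h\,d\sigma=0$. For $\ell\ge1$, the numbers $\mu_\ell(h)=\int k_hP_\ell\,d\sigma$ satisfy $|\mu_\ell(h)|\le1$, and*
$$|\mu_\ell(h)|\le C\ell^{-r/2}\min\{h\ell,(h\ell)^{r+1}\}\qquad(h\le h_0).$$

*Proof.* Take bounded functions $\psi_0,\dots,\psi_{r-1}$ supported in $[1/2,1]$ with $\int x^j\psi_i(x)\,dx=\mathbf 1\{i=j\}$ for $0\le i,j<r$. Let $m_i=\int_{-h}^hx^i\,d\sigma$, so that $|m_i|\le Ch^{i+1}$. For a large constant $A>2$ and $h\le h_0:=1/(2A)$, define
$$k_h\,d\sigma=-\mathbf 1_{[-h,h]}\,d\sigma+\sum_{i<r}\frac{m_i}{(Ah)^{i+1}}\,\psi_i\Big(\frac x{Ah}\Big)dx .$$
The sum is supported in $(h,1/2]$ and is bounded by $C/A$. Thus $|k_h|\le1$ for large $A$.

The measure $k_h\,d\sigma$ is supported in $[-Ah,Ah]$, has total variation at most $Ch$, and annihilates polynomials of degree less than $r$. Using (7) with $j=0$ gives the first term in the minimum. Taylor's theorem and (7) with $j=r$ give the second.

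For $h>h_0$, put $1+k_h=\mathbf 1\{|x|>h\}/\sigma(|x|>h)$. In both cases $\mu_\ell(h)$ is the mean of $P_\ell$ under the probability measure $(1+k_h)\sigma$, so $|\mu_\ell(h)|\le1$. ∎

*Proof of Theorem 4.* Write $a=(s,z,\dots)$, now with $s,z\in\mathbb R^r$. For $0<\delta\le1$, let $U^Ta=s$ and $U'^Ta=s'=s\cos\delta+z\sin\delta$. The distance between $U$ and $U'$ is $\sqrt r\sin\delta$.

Let $\theta$ be the angle between $s$ and $s'$, let $h=\sin(\theta/2)$, and let $v$ be their unit bisector. By rotational symmetry, $v$ is uniform on $S^{r-1}$ and independent of $h$. Moreover $2h=|\hat s-\hat s'|\le2\tan\delta\,|z|/|s|$. Since $s$ has a bounded density on $\mathbb R^r$,
$$\mathbb P(h>x)\le C(\delta/x)^r\qquad(x>0). \tag{8}$$

The vectors $\hat s,\hat s'$ equal $v\cos(\theta/2)\pm v'\sin(\theta/2)$ for a unit vector $v'\perp v$. If $s^Tt$ and $s'^Tt$ have different signs, then
$$|v^T\hat t|\cos(\theta/2)\le\sqrt{1-(v^T\hat t)^2}\,\sin(\theta/2),$$
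that is, $|v^T\hat t|\le h$.

Give $(a,b)$ the density $1+k_h(v^T\hat t)$ with respect to $\gamma\otimes\gamma$. The two signs then agree almost surely. Integrating over $\hat t$, or over $v$ for fixed $h$, shows that both marginals are Gaussian.

Let $g(b)$ have mean zero and norm one. Expand $\mathbb E[g|\hat t]=\sum_{\ell\ge1}Y_\ell(\hat t)$ in spherical harmonics. The Funk–Hecke formula gives $\mathbb E[g|a]=\sum_\ell\mu_\ell(h)Y_\ell(v)$. Since $v$ is uniform and independent of $h$,
$$\|\mathbb E[g|a]\|_2^2\le\sup_{\ell\ge1}\mathbb E[\mu_\ell(h)^2].$$
By (8), the event $h>h_0$ contributes at most $C\delta^r$. The event $2^i<h\ell\le2^{i+1}$ has probability at most $C(\delta\ell)^r2^{-ir}$. Lemma 3 therefore gives
$$\mathbb E[\mu_\ell(h)^2]\le C\delta^r+C\delta^r\sum_{i\in\mathbb Z}\min\{2^{(2-r)i},2^{(r+2)i}\}\le C\delta^r,$$
because $r\ge3$. Taking $\delta=c\rho^{2/r}$ proves (1). ∎

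### 6.6 Proof of Theorem 5

We describe one round that halves the error, up to a small additive term. Let $F$ be the true regression function on $\mathbb R^n$, and suppose the current estimates $\widehat U,\widehat V$ have error $\delta$. Write $(a,b)$ in orthonormal coordinates $(x,x_\perp)$, with $x=(\widehat U^Ta,\widehat V^Tb)\in\mathbb R^{2r}$.

Split each coordinate of $x$ into $J$ intervals of equal Gaussian measure. Let $\mathcal H$ be the space of functions that, on each of the $J^{2r}$ cells, are polynomials of degree at most $D$ in $x_\perp$ alone.

*Approximation.* The function $F$ is $C$-Lipschitz, and $|\nabla_{x_\perp}F|\le C\delta$. The part of its Hermite expansion in $x_\perp$ of degree above $D$ has squared norm at most $\mathbb E_0|\nabla_{x_\perp}F|^2/D\le C\delta^2/D$.

Resampling $x$ within its cell moves it by at most $C\sqrt{\log J}/J\le CJ^{-1/2}$ in expectation. Since $F$ is bounded and Lipschitz, averaging over cells changes it by at most $CJ^{-1/4}$ in $L^2(\gamma)$. Hence $F$ is within $C(\delta/\sqrt D+J^{-1/4})$ of $\mathcal H$ in $L^2(\gamma)$.

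Let $F_*$ be the projection of $F$ onto $\mathcal H$ in $L^2(P)$, where $P$ is the law of the features. The two norms differ by a factor of at most $\sqrt2$, so
$$\|F_*-F\|_{L^2(\gamma)}\le C(\delta/\sqrt D+J^{-1/4}).$$

*Estimation.* Products of normalized cell indicators and Hermite polynomials form a $\gamma$-orthonormal basis $\phi$ of $\mathcal H$. It has at most $J^{2r}(n+1)^D$ elements. By hypercontractivity, each has fourth moment at most $2\cdot9^DJ^{2r}$ under $P$. Also $\frac12I\preceq\mathbb E[\phi\phi^T]\preceq2I$, and the coefficient vector of $F_*$ has norm at most $\sqrt2$.

Fix $D$ and a small $\epsilon'>0$. By Chebyshev's inequality, $\operatorname{poly}(n,J,1/\epsilon')$ fresh samples estimate $\mathbb E[\phi\phi^T]$ and $\mathbb E[y\phi]$ within $\epsilon'$ in Frobenius norm, with probability at least $1-\epsilon'$. On this event, the least squares fit $\widehat F\in\mathcal H$ satisfies $\|\widehat F-F_*\|_{L^2(\gamma)}\le C\epsilon'$.

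*Update.* Compute $\widehat X=\mathbb E_0[a\widehat Fb^T]$, which requires only Gaussian moments on intervals, and take its $r$ leading singular vectors. Since $\|\widehat X-X\|\le\|\widehat F-F\|_{L^2(\gamma)}$, inequality (2) bounds the new error by
$$C(\delta/\sqrt D+J^{-1/4}+\epsilon').$$
Here $C$ does not depend on $D$. Choose $D$ a large constant, $J=\lceil C\epsilon^{-4}\rceil$ and $\epsilon'=c\epsilon^2$. The new error is then at most $\delta/2+\epsilon/8$.

From arbitrary initial embeddings, $O(\log(1/\epsilon))$ rounds give error at most $\epsilon/2$. The total failure probability is at most $\epsilon/(2\sqrt r)$, and the error never exceeds $\sqrt r$. ∎

### 6.7 Proof of Theorem 6

We first show that CLWE samples can simulate any small high-frequency perturbation of the Gaussian along the secret direction.

**Lemma 4.** *Let $R(z)=1+\sum_lq_l\cos(\xi_lz+\phi_l)$ be a given sum of polynomially many terms, with $q_l\ge0$, $q:=\sum_lq_l\le1/2$ and $d^2\le\xi_l\le d^K$. There is an efficient procedure that uses $O(1)$ samples $(x,\theta)$ in expectation and outputs one vector. On CLWE samples, the output has density proportional to $R(u^Tx)$ with respect to $\gamma$. On samples with uniform $\theta$, it has law $\gamma$.*

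*Proof.* If $q=0$, output a Gaussian vector. Otherwise choose $l$ with probability $q_l/q$. Put $j=\lceil\xi_l/d\rceil$ and $\varsigma=jd/\xi_l\in[1,1+1/d]$.

Draw samples $(x_0,\theta)$, keeping each with probability $\exp(-(\varsigma^2-1)|x_0|^2/2)$, until one is kept. Each attempt succeeds with probability $\varsigma^{-d}\ge\exp(-1)$. For the kept sample, $x=\varsigma x_0$ has law $\gamma$, whatever the value of $l$.

In the CLWE case, $j\theta$ equals $\xi_lu^Tx$ modulo $2\pi$, plus independent Gaussian noise of variance $j^2d^{-2K}\le1$. Add further Gaussian noise to make this variance one, and call the result $\theta'$. Output $x$ with probability
$$\tfrac12\big[1+\exp(1/2)\,q\cos(\theta'+\phi_l)\big],$$
and otherwise restart with a new $l$. Averaged over $l$ and the noise, this probability is $R(u^Tx)/2\ge1/4$. If $\theta$ is uniform, it is $1/2$. ∎

*Proof of Theorem 6.* Suppose that such an algorithm exists and uses $m\le n^{O(1)}$ samples. Set
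$$\lambda=\rho^{-2/r},\qquad\tau=2\sqrt{\log(mn)},\qquad\alpha=c_2\lambda^{-\beta},\qquad\delta=c_3\alpha/\tau,$$
where $c_2,c_3$ are small constants. The assumed error is $o(\delta)$. Let $d=\lfloor n^\nu\rfloor$ with $\nu=\min\{1/2,\kappa(1-\beta)/(2r)\}$. Then $\lambda^{1-\beta}\ge d^4$, so $\lambda\sin\delta\ge d^3$ for large $n$.

*Two models.* Write $a=(s^0,x,\dots)$ and $b=(t,\dots)$, with $s^0,t\in\mathbb R^r$ and $x\in\mathbb R^d$. In the reference model $P_0$, the features are independent and $\mathbb E[y|a,b]=f_0(s^0,t)$. Call its first embedding $U_0$.

For a unit vector $u\in\mathbb R^d$, put $z=u^Tx$ and define $U_u$ by
$$U_u^Ta=s=(s^0_1\cos\delta+z\sin\delta,\ s^0_2,\dots,s^0_r).$$
It is at distance $\sin\delta$ from $U_0$.

Fix two explicit smooth cutoffs with values in $[0,1]$. The first, $\zeta$, is even, equals one on $[-1,1]$, and is supported in $[-2,2]$. The second, $\chi_1(s,t)$, has compact support in $\{|t_1|\ge1\}$ and equals one within distance $1/2$ of the support of $f_0$. The model $P_u$ has embedding $U_u$, link $f$ and feature density $w$, where
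$$f=f_0+\alpha\chi_1\cos(\lambda s^Tt),\qquad w=1+\psi\cos(\lambda s^Tt),\qquad \psi=\frac2\alpha\,\zeta\Big(\frac z\tau\Big)\big[f_0(s^0,t)-f_0(s,t)\big].$$

*The model $P_u$ belongs to the class.* We have $\|f-f_0\|_{C^\beta}\le Cc_2$, so $f\in\mathcal F_\beta$ by (5).

Where $\psi\ne0$, the coordinate $s_1^0$ is bounded and $|s-s^0|\le C\delta\tau$. Hence $|\psi|\le Cc_3\le1/2$, and $\psi\chi_1(s,t)=\psi$ for large $n$. The function $w-1$ is odd in $a$ and odd in $b$. Thus $w\in[1/2,2]$ is a density with exactly Gaussian marginals.

Plancherel's theorem, and the bound $(2\pi)^{-r/2}$ on the Gaussian density, give
$$|\mathbb E_0[G(s)G'(t)e^{i\lambda s^Tt}]|\le\lambda^{-r/2}\|G\|_{L^2(\gamma)}\|G'\|_{L^2(\gamma)}.$$
We can write $\psi=\sum_{j\le r}\psi_j(a)\,t_j\chi(t)$ with $|\psi_j|\le Cc_3$. Apply the last inequality with $G=\mathbb E_0[g\psi_j|s]$ and $G'=t_j\chi(t)\mathbb E_0[h|t]$, and sum over $j$. This proves (1) with constant $Cc_3\lambda^{-r/2}\le\rho$.

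*Cancellation of low frequencies.* The density of $(a,b,y)$ under $P_u$, with respect to $\gamma\otimes\gamma$ times the uniform law on $\{\pm1\}$, is $w(1+yf)$. Using $\cos^2\phi=(1+\cos2\phi)/2$, it equals
$$1+yf_0(s,t)+\tfrac12y\alpha\psi+\big[\psi(1+yf_0(s,t))+y\alpha\chi_1\big]\cos(\lambda s^Tt)+\tfrac12y\alpha\psi\cos(2\lambda s^Tt).$$
For $|z|\le\tau$, the first three terms add up to $1+yf_0(s^0,t)\ge1/2$. This is exactly the density of $P_0$.

Let $o$ denote all of $(a,b,y)$ except $x$. On $\{|z|\le\tau\}$ we obtain
$$\frac{dP_u}{dP_0}=1+\sum_{j=1}^2A_{j,o}(z/\tau)\cos(j\xi_oz+j\phi_o),\qquad\xi_o=\lambda t_1\sin\delta. \tag{9}$$
The real functions $A_{j,o}$ and the phase $\phi_o$ are explicit and do not depend on $u$. Multiplying by $\zeta$, we may take $A_{j,o}$ to be supported in $[-2,2]$. Its derivative of each order $N\ge0$ is at most $C_N(c_3+\alpha)$, uniformly in $o$. It vanishes identically unless $1\le|t_1|\le C$, in which case $d^3\le|\xi_o|\le C\lambda$.

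Expand $A_{j,o}$ in a Fourier series on $[-\pi,\pi]$. Its $\ell$th coefficient is at most $C_N(c_3+\alpha)(1+|\ell|)^{-N}$ for every $N$. Keep the terms with $|\ell|\le d$. The truncation error is smaller than any inverse polynomial in $n$, and quadrature computes the coefficients to any inverse polynomial accuracy.

This gives a trigonometric sum $R_o(z)$ that approximates (9) within $1/(mn)$ on $|z|\le\tau$. Its frequencies $|j\xi_o+\ell/\tau|$ lie in $[d^2,d^K]$ for a fixed $K$. Its amplitudes sum to at most $C(c_3+\alpha)\le1/2$. Thus Lemma 4 applies.

*The reduction.* To generate one sample, draw $o$ from its law under $P_0$, and then draw $x$ by Lemma 4 with $R=R_o$. Under $P_0$, the vector $x$ is Gaussian and independent of $o$. If the input has uniform $\theta$, the generated sample therefore has law exactly $P_0$.

If the input is CLWE with secret $u$, the generated sample has density $R_o(z)/\int R_o\,d\gamma$ with respect to $P_0$. The denominator is $1+O(\exp(-d^4/2))$. Both this density and $dP_u/dP_0$ are bounded by $8$, and $P_0(|z|>\tau)\le(mn)^{-2}$. Hence $m$ generated samples are within total variation distance $O(1/n)$ of $m$ samples from $P_u$.

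Run the supposed algorithm on the generated samples, and answer "uniform" if its estimate of the first embedding is within $\frac12\sin\delta$ of $U_0$. Both $P_0$ and $P_u$ belong to the class, so the answer is correct with probability at least $2/3-o(1)$ in each case. Stopping the rejection loops after polynomially many steps changes this probability by $o(1)$. The running time is polynomial in $n$, and hence in $d$. This contradicts the CLWE assumption. ∎
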